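\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{One Square Suffices: Simplifying the Convergence Proof of FedEx by Averaging the Gradient along Each Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedEx shortens federated training by letting devices compute while they transmit, up to a staleness ceiling. Its convergence theorem bounds the mean squared gradient at the global models. We derive this bound from the nonnegativity of one square and two short estimates. The proof uses no auxiliary lemma, keeps every constant, and removes the restriction on the learning rate. It applies to the recursion analyzed in the original proof, in which devices are weighted by their participation probabilities, and to the objective with matching weights. These two conventions are implicit in the original statement. A one-dimensional example shows that the statement is false without either of them.
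\end{abstract}

\section{Introduction}
In federated learning (FL), a mobile device may spend more time transmitting and waiting than computing. Delayed gradient averaging (DGA)~\cite{dga} fills this time with further local steps and corrects the local model when the global update arrives. FedEx, due to Geng \emph{et al.}~\cite{fedex}, adapts the idea to heterogeneous devices by capping the number of overlapping steps and selecting participants. Its guarantee for smooth nonconvex losses is Theorem~1 in the appendix of~\cite{fedex}.

The proof of that theorem takes the standard route for local stochastic gradient descent (SGD), as in Yu, Yang and Zhu~\cite{yu}. It bounds the variation of local models, applies the quadratic upper bound for smooth functions, splits the quadratic term into mean and noise, polarizes the linear term, and restricts the learning rate so that one leftover term absorbs another. For FedEx there is a further obstacle. The theorem measures the gradient at the \emph{end} of each round, and this vector depends on all the samples of the round.

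We instead express the decrease of the loss exactly, through the gradient averaged along a step. No leftover term then needs to be absorbed. The end-of-round gradient enters only through inequalities that hold for every outcome, so its dependence on the samples is harmless. Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of the FedEx bound, with the same iterates and constants, for every learning rate (Theorem~1).
\item We delimit its scope (Proposition~1). Read as a claim about randomly sampled participants, or about an objective with arbitrary weights, the bound is false, and we do not claim it in those senses.
\end{itemize}

\section{Background and Motivations}
\subsection{FL with Participant Selection}
There are $N$ devices with losses $F_n:\mathbb{R}^d\to\mathbb{R}$. The objective is $F=\sum_n\pi_nF_n$, where $\pi$ is a probability vector, and $F^*=\inf F$ is finite. Device $n$ has participation probability $q_n\in[0,1]$, with $\sum_nq_n=P\ge1$. Each upload covers $K$ local steps with learning rate $\eta$.

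We number the stochastic gradients of device $n$ consecutively as $g_{n,1},g_{n,2},\dots$, and write $I_r=\{(r-1)K+1,\dots,rK\}$ for the $r$-th block of indices.

\subsection{Conventions of the Existing Analysis}
The proof in~\cite{fedex} relies on two conventions, which we make explicit.

Firstly, \emph{participation enters through its mean}. The global models are taken to obey
\begin{equation}\label{eq:rec}
w^r=w^{r-1}-\frac{\eta}{N}\sum_{n=1}^Nq_n\sum_{t\in I_r}g_{n,t}.
\end{equation}
This relation is introduced in~\cite{fedex} for expectations, but is then substituted into $\|w^r-w^{r-1}\|^2$ as an identity between random vectors.

Secondly, \emph{the objective matches the participation weights}:
\begin{equation}\label{eq:match}
\sum_{n=1}^Nq_nF_n=PF.
\end{equation}
This is what justifies the step of~\cite{fedex} that compares $\nabla F$ with the $\nabla F_n$ by smoothness alone. It holds if $q=P\pi$, and for every $q$ if the losses coincide.

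When all devices participate and have equal weights, both conventions hold automatically.

\section{Theoretical Analysis}
\subsection{A Walk through One Round}\label{sec:walk}
As in~\cite{fedex}, we study the overlapping phase with staleness ceiling $K$. The overlap counts satisfy $0\le S_n^r\le K$ and $S_n^0=0$. Put
\[
v_{n,t}=q_ng_{n,t},\qquad \bar v_t=\frac1N\sum_nv_{n,t}.
\]
All devices start at $w^0$, and the $t$-th local step of device $n$ subtracts $\eta v_{n,t}$. In round $r$ the device acts as follows.\footnote{As in the walk-through of~\cite{fedex}, an upload covers the whole block, including its overlapping steps, which the pseudocode there omits. For $P<N$ that walk-through also scales the global update by $q_n$. This leaves a residual term, which~\cite{fedex} drops in passing to the recursion~\eqref{eq:rec} used in its proof.}
\begin{enumerate}
\item If $r\ge2$, it adds the correction $m_n^{r-1}-\bar m^{r-1}$, where $\bar m^{r-1}$ is the mean of the uploads $m_1^{r-1},\dots,m_N^{r-1}$.
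\item It takes the remaining $K-S_n^{r-1}$ steps of $I_r$ and uploads $m_n^r=\eta\sum_{t\in I_r}v_{n,t}$.
\item While waiting, it takes the first $S_n^r$ steps of $I_{r+1}$.
\end{enumerate}
The global model $w^r$ is the mean of the local models after stage~2. A correction replaces $v_{n,s}$ by $\bar v_s$ throughout one block. Hence
\begin{equation}\label{eq:x}
w^r=x_{rK},\quad\text{where}\quad x_t=w^0-\eta\sum_{s\le t}\bar v_s,
\end{equation}
which is~\eqref{eq:rec}. Likewise, for $t\in I_r$, the gradient $g_{n,t}$ is evaluated at
\begin{equation}\label{eq:y}
y_{n,t}=x_b-\eta\sum_{b<s<t}v_{n,s},
\end{equation}
where $b=b(n,t)\ge0$, the number of steps already corrected, is $(r-2)K$ or $(r-1)K$.

\subsection{Assumptions}
The assumptions are those of~\cite{fedex}, with the independence used there spelled out.

\noindent\textbf{Assumption 1} (Smoothness). Each $\nabla F_n$ is $L$-Lipschitz.

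\noindent\textbf{Assumption 2} (Stochastic gradients). At every point $w$, a stochastic gradient of device $n$ has mean $\nabla F_n(w)$, variance at most $\delta^2$ and second moment at most $G^2$. The samples used by different evaluations are independent of one another, of $w^0$ and of the overlap counts.

\subsection{Convergence Analysis}
\noindent\textbf{Theorem 1.} Under Assumptions 1 and 2 and~\eqref{eq:match}, for every $\eta>0$ and $R\ge1$, the global models of Sec.~\ref{sec:walk} satisfy
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1R\sum_{r=1}^R\E\|\nabla F(w^r)\|^2\le{}&\frac{2N}{\eta PKR}\bigl(\E F(w^0)-F^*\bigr)\\
&+\frac{L\eta\delta^2}{P}+\frac{4N^2L^2G^2\eta^2K^2}{P^2}.
\end{aligned}
\end{equation}
In~\cite{fedex}, this inequality is stated for $\eta<N/(PKL)$.

\begin{IEEEproof}
We may assume $\E F(w^0)<\infty$. Let $\rho=P/N$ and $f=\frac1N\sum_nq_nF_n=\rho F$, so that $\nabla f$ is $\rho L$-Lipschitz. For $t\in I_r$ set
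\begin{gather*}
\varphi_t(v)=\int_0^1\nabla f(x_{t-1}-\tau\eta v)\,d\tau,\qquad a_t=\varphi_t(\bar v_t),\\
h_t=\frac1N\sum_nq_n\nabla F_n(y_{n,t}),\qquad u_r=\nabla f(w^r).
\end{gather*}
Expanding $\|a_t+h_t-u_r\|^2\ge0$ gives
\begin{equation}\label{eq:square}
\|u_r\|^2\le2\ip{a_t}{h_t}+\|a_t-u_r\|^2+\|h_t-u_r\|^2.
\end{equation}

\emph{The inner product.} Condition on $w^0$, the overlap counts and all samples of index less than $t$. Then $\varphi_t$ and $h_t$ are fixed, while $\xi_t=\bar v_t-h_t$ has mean zero and second moment at most $\delta^2/N$. Since $\varphi_t$ is $(\rho L\eta/2)$-Lipschitz,
\[
|\E\ip{a_t}{\xi_t}|=|\E\ip{\varphi_t(\bar v_t)-\varphi_t(h_t)}{\xi_t}|\le\frac{\rho L\eta\delta^2}{2N}.
\]
The fundamental theorem of calculus gives $\eta\ip{a_t}{\bar v_t}=f(x_{t-1})-f(x_t)$. Therefore
\begin{equation}\label{eq:inner}
2\E\ip{a_t}{h_t}\le\frac2\eta\E[f(x_{t-1})-f(x_t)]+\frac{\rho L\eta\delta^2}{N}.
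\end{equation}

\emph{The two distances.} Put $B_0=0$ and
\[
A_r=\sum_{s\in I_r}\|\bar v_s\|^2,\qquad B_r=\sum_{s\in I_r}\frac1N\sum_n\|v_{n,s}-\bar v_s\|^2.
\]
Then $A_r+B_r=\sum_{s\in I_r}\frac1N\sum_n\|v_{n,s}\|^2$ has expectation at most $KG^2$. By~\eqref{eq:x} and~\eqref{eq:y},
\begin{align*}
x_{t-1}-\tau\eta\bar v_t-w^r&=\eta(1-\tau)\bar v_t+\eta\sum_{s=t+1}^{rK}\bar v_s,\\
y_{n,t}-w^r&=\eta\sum_{b<s<t}(\bar v_s-v_{n,s})+\eta\sum_{s=t}^{rK}\bar v_s.
\end{align*}
The right sides have at most $K$ and $2K$ terms, respectively. As $\rho,q_n\le1$, Jensen's inequality, smoothness and Cauchy--Schwarz give
\begin{equation}\label{eq:dist}
\begin{aligned}
\|a_t-u_r\|^2&\le L^2\eta^2KA_r,\\
\|h_t-u_r\|^2&\le\frac{L^2}{N}\sum_n\|y_{n,t}-w^r\|^2\\
&\le2L^2\eta^2K(B_{r-1}+B_r+A_r).
\end{aligned}
\end{equation}
Summed over $t\in I_r$ and $r\le R$, these two bounds total at most $L^2\eta^2K^2\sum_{r\le R}(3A_r+4B_r)$, whose expectation is at most $4L^2\eta^2K^3RG^2$.

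Now sum~\eqref{eq:square} over $t\le KR$, take expectations and telescope~\eqref{eq:inner}:
\begin{align*}
K\rho^2\sum_{r=1}^R\E\|\nabla F(w^r)\|^2\le{}&\frac{2\rho}{\eta}\bigl(\E F(w^0)-F^*\bigr)\\
&+\frac{KR\rho L\eta\delta^2}{N}+4L^2\eta^2K^3RG^2.
\end{align*}
Division by $KR\rho^2$ gives~\eqref{eq:main}.
\end{IEEEproof}

\noindent\textbf{Remark} (Weights applied at the server). One may also read~\cite{fedex} as taking unweighted local steps $\eta g_{n,t}$, with the server applying the weights and $w^r$ defined by~\eqref{eq:rec}. Then $g_{n,s}$ replaces $v_{n,s}$ in~\eqref{eq:y}, and the same proof works. Make this replacement in $B_r$, and average over $n$ with weights $q_n/P$ in $B_r$ and in~\eqref{eq:dist}. We still have $\E[A_r+B_r]\le KG^2$, because now
\[
A_r+B_r=\sum_{s\in I_r}\sum_n\frac{q_n}{P}\|g_{n,s}\|^2-2(\rho^{-1}-1)A_r.
\]

\subsection{Failure of the Bound without the Conventions}
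This subsection is not needed for Theorem~1. It shows that neither convention can be dropped.

By \emph{sampled FedEx} we mean the following protocol. Independent, identically distributed sets $\mathcal P^1,\mathcal P^2,\dots$ of $P$ devices are drawn, with $\Pr(n\in\mathcal P^r)=q_n$. Only the devices of $\mathcal P^r$ act in round $r$, and their steps are unweighted. As in Algorithm~1 of~\cite{fedex}, each corrects its model by adding its latest upload, if any, and subtracting $\bar m^{r-1}=\frac1P\sum_{n\in\mathcal P^{r-1}}m_n^{r-1}$, with $\bar m^0=0$. The global model is still the mean of all $N$ local models.

\noindent\textbf{Proposition 1.} Fix $K\ge1$ and positive weights $\pi$. Consider either
\begin{itemize}
\item[(a)] sampled FedEx with $P<N$ and any sampling law, even one with $q=P\pi$; or
\item[(b)] the protocol of Sec.~\ref{sec:walk} with $q\ne P\pi$.
\end{itemize}
There are losses satisfying Assumptions 1 and 2, and an $R$, for which~\eqref{eq:main} fails for all sufficiently small $\eta$.

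\begin{IEEEproof}
For a set $Q$ of devices chosen below, let $c_n=\mathbf 1[n\in Q]-\sum_{i\in Q}\pi_i$ and
\[
F_n(w)=1-\cos w+c_n\sin w,\qquad w\in\mathbb R.
\]
Then $F(w)=1-\cos w$. Start at $w^0=0$ and use exact gradients. We may take $\delta=0$ and $L=G=\sqrt2$, so the right side of~\eqref{eq:main} is $16N^2K^2\eta^2/P^2$. Let $\Lambda_R$ be the lower limit, as $\eta\to0$, of the left side divided by $\eta^2$. It suffices to show that $\Lambda_R\to\infty$.

For fixed $R$, all models up to round $R$ are $O(\eta)$, uniformly over outcomes. Thus $g_{n,t}=c_n+O(\eta)$ and $F'(w^r)=w^r+O(\eta^3)$.

(a) Let $Q$ be a set drawn with positive probability. The variables $Z_j=\sum_{n\in\mathcal P^j}c_n$ are independent and identically distributed, and $Z_j>0$ when $\mathcal P^j=Q$. Hence $\sigma^2=\E Z_1^2>0$ and $\E(\sum_{j<r}Z_j)^2\ge(r-1)\sigma^2$. Each $\bar m^j$ is subtracted by exactly $P$ devices, and each device carries at most $2K$ uncorrected steps. So
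\[
w^r=-\frac PN\sum_{j<r}\bar m^j+e_r=-\frac{\eta K}{N}\sum_{j<r}Z_j+e_r+O(\eta^2),
\]
with $|e_r|\le2\sqrt2K\eta$. Using $(z+e)^2\ge z^2/2-e^2$, we get
\[
\Lambda_R\ge K^2\Bigl(\frac{(R-1)\sigma^2}{4N^2}-8\Bigr)\to\infty.
\]

(b) Let $Q=\{i\}$ with $q_i\ne P\pi_i$. Then $Z=\sum_nq_nc_n=q_i-P\pi_i\ne0$, and~\eqref{eq:rec} gives $w^r=-r\eta KZ/N+O(\eta^2)$. Thus $\Lambda_R=(KZ/N)^2\frac1R\sum_{r\le R}r^2\to\infty$.
\end{IEEEproof}

\section{Conclusion}
The FedEx bound follows from the single inequality~\eqref{eq:square}: its inner product telescopes, and its two distances are controlled by the staleness ceiling. The argument keeps the original constants and needs no condition on the learning rate. A guarantee for randomly sampled participants, or for mismatched weights, requires a larger right side.

\appendix[Related Work]
\textbf{Local SGD and proof techniques.} Besides~\cite{fedex}, the closest result is Theorem~1 of~\cite{yu}. It has the three terms of~\eqref{eq:main} with $P=N$, for local SGD without overlapping, with $\eta\le1/L$ and the gradient measured at all intermediate iterates. The averaged sequence $x_t$, and the bounding of drift by counting unsynchronized steps, come from this line of work~\cite{mania,stich,yu}. Absorbing device weights into the losses appears in~\cite{li}. The exact expression for the decrease through the gradient averaged along a step is the starting point of Cutkosky, Mehta and Orabona~\cite{cmo} in nonsmooth optimization. What we add is its combination with~\eqref{eq:square}, which compares both $a_t$ and $h_t$ directly with the end-of-round gradient.

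\textbf{FL with overlapping.} The correction rule of FedEx is that of DGA~\cite{dga}. Recent analyses cover decentralized overlapping~\cite{oldsgd} and sparse overlapping with homogeneous data~\cite{loscar}. Both restrict the learning rate and have other constants. The former does not need bounded gradients.

\textbf{FL with participant selection.} The mechanisms behind Proposition~1 are known for federated averaging. Sampling adds a variance term~\cite{fedvarp}, and uneven participation biases the objective~\cite{wangji}. The proposition verifies that each effect violates the specific bound~\eqref{eq:main}.

\begin{thebibliography}{99}
\bibitem{dga} L.~Zhu, H.~Lin, Y.~Lu, Y.~Lin, and S.~Han, ``Delayed gradient averaging: Tolerate the communication latency for federated learning,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{fedex} J.~Geng, B.~Li, X.~Qin, Y.~Li, L.~Li, Y.~Hou, and M.~Pan, ``FedEx: Expediting federated learning over heterogeneous mobile devices by overlapping and participant selection,'' arXiv:2407.00943, 2024.
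\bibitem{yu} H.~Yu, S.~Yang, and S.~Zhu, ``Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning,'' in \emph{Proc. AAAI}, 2019, arXiv:1807.06629.
\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.
\bibitem{stich} S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{Proc. ICLR}, 2019.
\bibitem{li} X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{Proc. ICLR}, 2020, arXiv:1907.02189.
\bibitem{cmo} A.~Cutkosky, H.~Mehta, and F.~Orabona, ``Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion,'' in \emph{Proc. ICML}, 2023, arXiv:2302.03775.
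\bibitem{oldsgd} Y.~Zhou and S.~Pu, ``Accelerating decentralized optimization via overlapping local steps,'' arXiv:2601.01493, 2026.
\bibitem{loscar} Y.~Maziane, A.~Mahran, A.~Maranjyan, and P.~Richt\'arik, ``LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging,'' arXiv:2605.20866, 2026.
\bibitem{fedvarp} D.~Jhunjhunwala, P.~Sharma, A.~Nagarkatti, and G.~Joshi, ``FedVARP: Tackling the variance due to partial client participation in federated learning,'' in \emph{Proc. UAI}, 2022, arXiv:2207.14130.
\bibitem{wangji} S.~Wang and M.~Ji, ``A lightweight method for tackling unknown participation statistics in federated averaging,'' arXiv:2306.03401, 2023.
\end{thebibliography}
\end{document}
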